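\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wm}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{D_{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{The worst-case rate of propagation of chaos\\ in path spaces for bounded kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
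\maketitle

\begin{abstract}
We determine how fast chaos can be lost in a system of $N$ Langevin particles with i.i.d.\ initial data, an interaction kernel bounded by $\kappa$, and a noise covariance bounded below by $\lambda$. Put $\tau=\kappa^2T/\lambda$ and $z=k\log(1+e^{2\tau/\pi}/N)$. The relative entropy between the law of $k$ trajectories on $[0,T]$ and its mean-field limit is at most $C\min\{z,z^2\}$, with $C$ universal. For $\tau\ge1$ this bound is attained up to a universal factor, for every $k$, $N$, mass and friction. In this range, propagation of chaos therefore holds uniformly over the class exactly when $\tau-\frac{\pi}{2}\log(N/k)\to-\infty$. The systems attaining the bound, including their dimension, depend on the parameters. They use either a Lipschitz external force or a time- and state-dependent diffusion. When neither is allowed, we show that the best mass-independent exponent lies between $4/\pi^2$ and $2/\pi$. We work in the space of driving processes used by Li, Wang and Wang, and prove that passing to this space loses nothing in the worst case.
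\end{abstract}

\section{Introduction}\label{sec:intro}

Large systems of interacting particles are usually studied through their mean-field limit, in which a particle feels only the law of a typical partner. Without structural assumptions, the error estimates for this approximation grow exponentially in time, so they carry information only on a window of length proportional to $\log N$. This paper finds the exact length of that window when one knows only an upper bound on the interaction and a lower bound on the noise.

We consider the second order system
\begin{equation}\label{eq:particle}
\left\{
\begin{aligned}
dX_i&=V_i\,dt,\\
m\,dV_i&=b(X_i)\,dt+\frac1{N-1}\sum_{j:j\ne i}K(X_i-X_j)\,dt-\gamma V_i\,dt+\sigma(t,X_i)\,dW_i,
\qquad 1\le i\le N,
\end{aligned}\right.
\end{equation}
in $\R^d$, where $N\ge2$ and the $W_i$ are independent Brownian motions. The mass $m$ and the friction $\gamma$ are nonnegative and not both zero. We write $Z_i=(X_i,V_i)$. When $m=0$, we read \eqref{eq:particle} as a first order system for $Z_i=X_i$. The initial states are i.i.d.\ with law $\bar F_0$ and are independent of the noise. The mean-field limit is the McKean equation
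\begin{equation}\label{eq:mckean}
d\bar X=\bar V\,dt,\qquad
m\,d\bar V=b(\bar X)\,dt+K*\bar\rho_t(\bar X)\,dt-\gamma\bar V\,dt+\sigma(t,\bar X)\,dW,
\end{equation}
with $\bar\rho_t=\operatorname{Law}(\bar X(t))$. Let $F^{N:k}_{[0,T]}$ be the law of the first $k$ trajectories of \eqref{eq:particle}, let $F^N_{[0,T]}=F^{N:N}_{[0,T]}$, and let $\bar F_{[0,T]}$ be the law of the trajectory of \eqref{eq:mckean}. A subscript $T$ denotes the marginal at time $T$. If $|K|\le\kappa$ and $\sigma\sigma^T\ge\lambda I$, the natural dimensionless time is
\[
\tau:=\kappa^2T/\lambda .
\]

The classical approach to the limit $N\to\infty$ is by coupling \cite{Szn}. Relative entropy methods go back at least to \cite{BZ}, and they treat bounded kernels with no regularity \cite{JW,Lac18}. Li, Wang and Wang \cite{LWW} view \eqref{eq:particle} and \eqref{eq:mckean} as one dynamical system fed by two different driving processes, and then apply the data processing inequality. For bounded $K$, the constants in the proof of their Theorem 3.1 give
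\begin{equation}\label{eq:LWW}
\KL\big(F^{N:k}_{[0,T]}\,\|\,\bar F^{\otimes k}_{[0,T]}\big)\le C\,\frac kN\,\exp(8\sqrt2\,e\,\tau),
\end{equation}
uniformly in the mass, the friction and the dimension. That theorem is written for $b=0$ and constant $\sigma$. Their Remark 3.1 allows a time- and state-dependent $\sigma$, and a later remark allows first order systems with a drift $b$.

The optimal order at a fixed time is $(k/N)^2$, as discovered by Lacker \cite{Lac23}. For bounded kernels his prefactor contains $e^{12\tau}$ \cite[Corollary 2.6]{Lac23}, which gives chaos for fixed $k$ up to $\tau\approx\frac16\log N$. Hess-Childs and Rowan \cite{HR} obtained $Ce^{Ct}(k/N)^2$ in $\chi^2$-divergence for time marginals of first order systems, in a restricted range of $k$. Recent extensions include interactions that are not pairwise \cite{AL} and singular kinetic kernels \cite{HZZ}. Estimates uniform in time hold under additional assumptions \cite{LL}, but not in general \cite{BBJS}. For noiseless systems, Han-Kwan and Nguyen \cite{HN} showed that instabilities can appear at times of order $\log N$. To our knowledge, the best exponential rate for bounded kernels has not been identified.

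In this work we find the worst case of the relative entropy, up to universal factors, jointly in $k$, $N$ and $\tau$. Set
\begin{equation}\label{eq:z}
z:=k\log\Big(1+\frac{e^{2\tau/\pi}}{N}\Big).
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} show that, for $1\le k\le N$ and $\tau\ge1$,
\begin{equation}\label{eq:main}
c\min\{z,z^2\}\ \le\ \sup\,\KL\big(F^{N:k}_{[0,T]}\,\|\,\bar F^{\otimes k}_{[0,T]}\big)\ \le\ C\min\{z,z^2\}.
\end{equation}
Here $m,\gamma,\kappa,\lambda,T$ are fixed. The supremum runs over all dimensions, initial laws and coefficients satisfying Assumption \ref{ass}. It does not change if we require $b=0$, which is the setting of \cite[Remark 3.1]{LWW}. It also does not change if we require instead that $\sigma=\sqrt\lambda I$. The estimate \eqref{eq:main} contains three regimes:
\[
\begin{array}{c|c}
\text{range of }\tau\ge1&\text{order of the worst case}\\ \hline
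\rule{0pt}{14pt}\tau\le\frac\pi2\log(N/k)&(k/N)^2\,e^{4\tau/\pi}\\[3pt]
\frac\pi2\log(N/k)\le\tau\le\frac\pi2\log N&(k/N)\,e^{2\tau/\pi}\\[3pt]
\tau\ge\frac\pi2\log N&k\,\big(1+\tau-\frac\pi2\log N\big)
\end{array}
\]
In particular, the exponent $8\sqrt2\,e\approx30.8$ in \eqref{eq:LWW} can be lowered to $2/\pi\approx0.64$, and in either of these two classes no further.

We also determine the worst case in total variation. For both distances, the worst case is exactly the same for path laws and for time marginals, and it does not depend on $m$ or $\gamma$. If one imposes $b=0$ and constant $\sigma$ together, our result is not sharp: we prove only that the best mass-independent exponent lies in $[4/\pi^2,2/\pi]$.

Section \ref{sec:idea} explains where the constant $2/\pi$ comes from. Section \ref{sec:main} contains the two bounds, their corollaries and the auxiliary lemmas. Section \ref{sec:real} constructs the particle systems needed for the lower bounds. Section \ref{sec:dis} discusses the reversed relative entropy and the role of the mass.

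\section{The main idea of the sharp estimate}\label{sec:idea}

This section is heuristic, and the proofs do not depend on it. Take $\kappa=\lambda=1$.

As in \cite{LWW}, the relative entropy is bounded by $\frac12\sum_i\int_0^\tau\E|u_i|^2dt$, where $u_i$ is the difference between the empirical force and the mean-field force on particle $i$. Suppose that the law of one particle, given the others, is at $L^1$ distance $\delta(t)$ from the mean-field law. Since $|K|\le1$, the force is then wrong by at most $\delta(t)$, apart from sampling noise. The Girsanov formula and Pinsker's inequality close the loop with $\delta(t)^2\le\int_0^t\delta^2ds$, again apart from sampling noise. This suggests the exponent $1$.

However, the bound on the force holds at every point and not only on average. A drift with a deterministic pointwise bound is no easier to detect than a deterministic shift of the noise. For a shift one can compute the $L^1$ distance exactly, and the loop improves to
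\begin{equation}\label{eq:loop}
\delta(t)^2\le\frac2\pi\int_0^t\delta(s)^2\,ds+\text{sampling noise}.
\end{equation}
Starting from $\delta\approx N^{-1/2}$, we expect $\E|u_i|^2\lesssim e^{2t/\pi}/N$. The factor $2/\pi$ is the familiar efficiency of keeping only the sign of a Gaussian observation.

This description of the constant also suggests the extremal example. Consider the scalar system
\begin{equation}\label{eq:sign}
dY_i=-\frac1\pi Y_i\,dt+\frac1{N-1}\sum_{j:j\ne i}\sgn(Y_j)\,dt+dW_i,\qquad Y_i(0)\sim\mathcal N(0,\pi/2).
\end{equation}
Its mean-field limit is a stationary Ornstein--Uhlenbeck process, with density $1/\pi$ at the origin. A small common displacement $\xi$ satisfies $\dot\xi\approx-\xi/\pi+2\xi/\pi$. Hence $\xi^2$ grows at exactly the rate allowed by \eqref{eq:loop}.

The system \eqref{eq:sign} has no mass, and its interaction is not a convolution. To turn it into a system of the form \eqref{eq:particle}, we reverse the data processing step. We give each particle extra coordinates which record its driving process, in such a way that the records of two particles can both be read from the difference of their positions.

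\section{The sharp estimate for the second order systems}\label{sec:main}

The letters $c$ and $C$ denote positive universal constants, which we do not try to optimize. We write $TV(P,Q)=\sup_E|P(E)-Q(E)|$, and $\cE(M)=\exp(M-\frac12\langle M\rangle)$ for a continuous martingale $M$.

\begin{assumption}\label{ass}
The numbers $\kappa,\lambda>0$ are given. The dimensions $d,d'$ and the initial law $\bar F_0$ are arbitrary.
\begin{itemize}
\item[(a)] $K:\R^d\to\R^d$ is Borel and $|K|\le\kappa$.
\item[(b)] $\sigma:[0,T]\times\R^d\to\R^{d\times d'}$ is bounded and Lipschitz, and $\Lambda:=\sigma\sigma^T\ge\lambda I$.
\item[(c)] $b:\R^d\to\R^d$ is Lipschitz.
\end{itemize}
\end{assumption}

Such a system is of \emph{class} (I) if $\sigma=\sqrt\lambda I$, and of \emph{class} (II) if $b=0$. Using the time variable $\kappa^2t/\lambda$ and dividing the equation by $\kappa$, we reduce to
\[
\kappa=\lambda=1,\qquad T=\tau.
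\]
This multiplies $m$ and $\gamma$ by positive numbers and preserves both classes. All proofs use this normalization. We also put
\[
\eps(t):=e^{2t/\pi}/N,\qquad\text{so that}\qquad z=k\log(1+\eps(\tau)).
\]

\subsection{The driving models and their well-posedness.}\label{sec:driving}

Let $E$ be a Euclidean space with a probability measure $\mu_0$. Let $\Omega$ be the set of pairs $\omega=(\zeta,\theta)$ with $\zeta\in E$, $\theta\in C([0,\tau];\R^n)$ and $\theta(0)=0$. It carries the filtration $\cF_t$ generated by $\zeta$ and $\theta|_{[0,t]}$, and the product $\Wm$ of $\mu_0$ with Wiener measure. A \emph{driving model} consists of these data and a Borel kernel
\[
A:[0,\tau]\times\Omega\times\Omega\to\R^n,\qquad |A|\le1,
\]
which is non-anticipative, that is, $A(t,\cdot,\cdot)$ depends only on the paths up to time $t$. We abbreviate $A(t,\omega,\nu)=\int A(t,\omega,\omega')\,\nu(d\omega')$.

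Let $P$ on $\Omega^N$ and $\mu$ on $\Omega$ be the laws of the weak solutions of
\begin{equation}\label{eq:driving}
d\theta_i=\frac1{N-1}\sum_{j:j\ne i}A(t,\omega_i,\omega_j)\,dt+dW_i
\qquad\text{and}\qquad
d\theta=A(t,\omega,\mu)\,dt+dW,
\end{equation}
with initial laws $\mu_0^{\otimes N}$ and $\mu_0$. Since $A$ is bounded, both exist and are unique \cite[Corollary 2.6]{Lac23}. The law $P$ is exchangeable. We denote its $k$-particle marginal by $P^k$. Unless stated otherwise, $\E$ and $\|\cdot\|_p$ refer to $P$.

Every system satisfying Assumption \ref{ass} gives a driving model. Let $Z(t,\omega)$ be a non-anticipative Borel version of the strong solution of the one-particle equation with $K=0$, initial state $\zeta$ and noise $\theta$. Put
\begin{equation}\label{eq:A}
A(t,\omega,\omega')=(\sigma^T\Lambda^{-1})(t,X(t,\omega))\,K\big(X(t,\omega)-X(t,\omega')\big).
\end{equation}
Then $|A|^2=K^T\Lambda^{-1}K\le1$ and $\sigma A=K$. By Girsanov's theorem, \eqref{eq:particle} and \eqref{eq:mckean} are weakly well posed, and their laws are the images of $P$ and $\mu$ under $Z$, applied to each particle. The data processing inequality gives
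\begin{equation}\label{eq:dpi}
\KL\big(F^{N:k}_T\|\bar F_T^{\otimes k}\big)\le
\KL\big(F^{N:k}_{[0,T]}\|\bar F^{\otimes k}_{[0,T]}\big)\le\KL(P^k\|\mu^{\otimes k}),
\end{equation}
and the same holds for $TV$. This is the reduction of \cite{LWW}.

Set $\bar A(t,\omega,\omega')=A(t,\omega,\omega')-A(t,\omega,\mu)$, so that $|\bar A|\le2$. The process $B=\theta-\int_0^\cdot A(s,\omega,\mu)\,ds$ is a Brownian motion under $\mu$. Under $P$,
\[
dB_i=u_i\,dt+dW_i,\qquad u_i(t):=\frac1{N-1}\sum_{j:j\ne i}\bar A(t,\omega_i,\omega_j).
\]
The density of $P$ with respect to $\mu^{\otimes N}$ up to time $t$ is therefore $f^N_t=\cE(\sum_i\int u_i\cdot dB_i)_t$. We fix a positive, Borel, non-anticipative version of it. Let $f^j_t$ be its $\mu$-integral in the last $N-j$ variables.

For a signed measure $\nu$, let $|\nu|_t$ be the total mass of the variation of its restriction to paths up to time $t$. Thus $|\nu-\nu'|_\tau=2\,TV(\nu,\nu')$ for probability measures. Suppose that $\nu$ and $\nu'$ have the same initial law and that their drifts differ by a bounded process $h$. Then the Girsanov formula and Pinsker's inequality give
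\begin{equation}\label{eq:pinsker}
|\nu-\nu'|_t^2\le2\KL\big(\nu|_{\cF_t}\,\|\,\nu'|_{\cF_t}\big)=\E_\nu\int_0^t|h|^2ds .
\end{equation}

\subsection{The upper bound in path space.}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for all $T>0$ and $1\le k\le N$,
\[
\KL\big(F^{N:k}_{[0,T]}\,\|\,\bar F^{\otimes k}_{[0,T]}\big)\le C\min\{z,z^2\},
\]
where $z$ is given by \eqref{eq:z}. In particular, $\KL(F^N_{[0,T]}\|\bar F^{\otimes N}_{[0,T]})\le Ce^{2\tau/\pi}$. The same bounds hold for $\KL(P^k\|\mu^{\otimes k})$ in every driving model.
\end{theorem}

The main step is the following estimate on the drift, which is the rigorous form of \eqref{eq:loop}. Its proof uses the conditional law of one particle given the preceding ones, as do \cite{Lac23,WZ}. It also uses a partial Girsanov transform, a device we take from \cite{JTT}. The auxiliary lemmas are stated in Section \ref{sec:aux}.

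\begin{proposition}\label{prop:drift}
In every driving model, $\|u_1(t)\|_p\le C\sqrt{p\,\eps(t)}$ for all $p\ge2$ and $t\le\tau$.
\end{proposition}

\begin{proof}
\textbf{Step 1}: Conditional laws.
Let $\cG^j_t$ be generated by $\omega_1,\dots,\omega_j$ up to time $t$. The conditional law of $\omega_j$ up to time $t$, given $\cG^{j-1}_t$, is
\[
\nu^j_t:=(f^j_t/f^{j-1}_t)\,\mu .
\]
On the null set where $f_t^{j-1}=\infty$ we put $\nu^j_t=\mu$. Define
\[
\delta_j(t):=|\nu^j_t-\mu|_t,\qquad \Delta(t):=\|\delta_N(t)\|_p\le2 .
\]
By exchangeability, $\nu^j_t$ is also the conditional law of $\omega_N$ given $\cG^{j-1}_t$. So $\nu^j_t=\E[\nu^N_t\mid\cG^{j-1}_t]$, and Jensen's inequality gives
\begin{equation}\label{eq:mono}
\|\delta_j(t)\|_p\le\Delta(t),\qquad 1\le j\le N.
\end{equation}

\textbf{Step 2}: Removing the action of the last particle.
For a bounded non-anticipative $h$ on $[0,\tau]\times\Omega$, write $\mu^h=\cE(\int h\cdot dB)_\tau\,\mu$. For fixed $\omega_1,\dots,\omega_{N-1}$, put
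\[
u(s,\omega):=\frac1{N-1}\sum_{j<N}\bar A(s,\omega,\omega_j).
\]
Let $P'$ have the following density process with respect to $P$:
\[
\Xi_t=\cE\Big(-\frac1{N-1}\sum_{i<N}\int\bar A(s,\omega_i,\omega_N)\cdot dW_i\Big)_t .
\]
Under $P'$, the drifts of $B_1,\dots,B_{N-1}$ do not involve $\omega_N$. Hence the density of $P'$ with respect to $\mu^{\otimes N}$ up to time $t$ is a $\cG^{N-1}_t$-measurable factor times $\cE(\int u(s,\omega_N)\cdot dB_N)_t$. It follows that the $P'$-conditional law of $\omega_N$ given $\cG_t^{N-1}$ is $\mu^u$ on $\cF_t$.

By Bayes' formula, this law has density $\Xi_t/\E[\Xi_t\mid\cG^{N-1}_t]$ with respect to $\nu^N_t$. Therefore
\[
|\nu^N_t-\mu^u|_t\le2\,\E\big[\,|\Xi_t-1|\mid\cG^{N-1}_t\big].
\]
The martingale defining $\Xi$ has quadratic variation at most $v=4t/(N-1)$. We use Lemma \ref{lem:gauss} if $pv\le1$, and the trivial bound $2$ otherwise. This gives
\begin{equation}\label{eq:e1}
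\big\|\,|\nu^N_t-\mu^u|_t\,\big\|_p\le C\sqrt{pt/N}.
\end{equation}

\textbf{Step 3}: Splitting the drift.
Write $u=\hat u+\tilde u$, where
\[
\hat u(s,\omega)=\frac1{N-1}\sum_{j<N}A(s,\omega,\nu^j_s-\mu),\qquad
\tilde u(s,\omega)=\frac1{N-1}\sum_{j<N}\big(A(s,\omega,\omega_j)-A(s,\omega,\nu^j_s)\big).
\]
The first part has a bound that does not depend on $\omega$:
\[
|\hat u(s,\omega)|\le a(s):=\frac1{N-1}\sum_{j<N}\delta_j(s).
\]
Once $\omega_1,\dots,\omega_{N-1}$ are fixed, $a$ is a deterministic function. Lemma \ref{lem:gauss} then gives $|\mu^{\hat u}-\mu|_t^2\le\frac2\pi\int_0^ta^2ds$. By Minkowski's inequality in $L^{p/2}$ and \eqref{eq:mono},
\begin{equation}\label{eq:e2}
\big\|\,|\mu^{\hat u}-\mu|_t\,\big\|_p^2\le\frac2\pi\int_0^t\Delta(s)^2ds=:y(t).
\end{equation}

For fixed $(s,\omega)$, the terms of $\tilde u(s,\omega)$ are martingale differences for the filtration $(\cG^j_s)_j$, and each has norm at most $2$. By Lemma \ref{lem:pinelis} and Fubini's theorem,
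\[
J_s:=\int\exp\Big(\frac{N-1}{16}|\tilde u(s,\omega)|^2\Big)\mu(d\omega)
\]
satisfies $J_s\ge1$ and $\E J_s\le3$. Thus $\|\log J_s\|_{p/2}\le Cp$. Since $|u|\le2$, the relative entropy of $\mu^u$ with respect to $\mu$ on $\cF_s$ is at most $2s$. By \eqref{eq:pinsker} and Lemma \ref{lem:dv},
\[
|\mu^u-\mu^{\hat u}|_t^2\le\int_0^t\!\!\int|\tilde u(s,\omega)|^2\mu^u(d\omega)\,ds
\le\frac{16}{N-1}\int_0^t(2s+\log J_s)\,ds .
\]
Consequently,
\begin{equation}\label{eq:e3}
\big\|\,|\mu^u-\mu^{\hat u}|_t\,\big\|_p\le C(1+t)\sqrt{p/N}.
\end{equation}

\textbf{Step 4}: Closing the estimate.
Combining \eqref{eq:e1}--\eqref{eq:e3}, we obtain
\[
\Delta(t)\le\sqrt{y(t)}+C(1+t)\sqrt{p/N}.
\]
Apply $(\alpha+\beta)^2\le(1+\eta)\alpha^2+(1+\eta^{-1})\beta^2$ with $\eta=(1+t)^{-2}$. For almost every $t$,
\[
y'(t)\le\frac2\pi\big(1+(1+t)^{-2}\big)y(t)+C(1+t)^4\frac pN .
\]
Since $\int_0^\infty(1+t)^{-2}dt=1$, Gr\"onwall's inequality gives
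\[
y(t)\le\frac{Cp}N\int_0^te^{2(t-s+1)/\pi}(1+s)^4ds\le Cp\,\eps(t).
\]
Hence $\Delta(t)\le C\sqrt{p\,\eps(t)}$. Finally, write
\[
u_1(t)=\frac1{N-1}\sum_{j\ge2}A(t,\omega_1,\nu^j_t-\mu)
+\frac1{N-1}\sum_{j\ge2}\big(A(t,\omega_1,\omega_j)-A(t,\omega_1,\nu^j_t)\big).
\]
The first term has $L^p$ norm at most $\Delta(t)$, by \eqref{eq:mono}. The second is again an average of martingale differences, because $\omega_1$ is revealed first. By Lemma \ref{lem:pinelis}, its $L^p$ norm is at most $C\sqrt{p/N}$.
\end{proof}

The next proposition recovers the known order $(k/N)^2$ \cite{Lac23,HR} without any loss in the exponent.

\begin{proposition}\label{prop:chi}
There is a universal $c_0\in(0,\frac12]$ such that, in every driving model with $k\eps(\tau)\le c_0$,
\[
\|f^k_\tau-1\|_{L^2(\mu^{\otimes k})}\le Ck\,\eps(\tau).
\]
\end{proposition}

\begin{proof}
For $l\le N$, let $I=\sum_{i\le l}\int u_i\cdot dW_i$ and $Q^{(l)}=\cE(-I)_\tau\,P$. The density of $Q^{(l)}$ with respect to $\mu^{\otimes N}$ is $\cE(\sum_{i>l}\int u_i\cdot dB_i)_\tau$. Its integral in the last $N-l$ variables is $1$. Thus
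\begin{equation}\label{eq:Ql}
\text{the first $l$ particles have law $\mu^{\otimes l}$ under $Q^{(l)}$.}
\end{equation}

Fix $t\le\tau$ and take $l=\lfloor2c_0/\eps(t)\rfloor$. Then $2k\le l\le N$ and $l\ge c_0/\eps(t)$. By Proposition \ref{prop:drift}, $S:=\langle I\rangle_t$ satisfies $\|S\|_q\le Cql\eps(t)\le Cc_0q$ for all $q\ge1$. Expanding the exponential, we can fix $c_0$ so small that $\E e^{3S}\le4$. By \eqref{eq:Ql}, data processing and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L2}
\int(f^l_t)^2d\mu^{\otimes l}\le\E\,e^{I_t+S/2}\le\big(\E\,e^{2I_t-2S}\big)^{1/2}\big(\E\,e^{3S}\big)^{1/2}\le2 .
\end{equation}

We now use Hoeffding's orthogonal decomposition \cite{Hoe},
\[
f^l_t=1+\sum_{j=1}^l\ \sum_{i_1<\dots<i_j\le l}h_j(t,\omega_{i_1},\dots,\omega_{i_j}).
\]
Here $h_j$ is symmetric and has zero $\mu$-mean in each variable. Integrating out variables shows that $f^1_t,\dots,f^{l-1}_t$ have the same expansion with the same functions $h_j$. Write $\|h_j\|$ for the norm in $L^2(\mu^{\otimes j})$. By \eqref{eq:L2}, $\sum_{j\ge1}\binom lj\|h_j(t)\|^2\le1$. Since $\binom kj\le(k/l)^j\binom lj$, we get
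\begin{equation}\label{eq:h2}
\|h_2(t)\|\le C\eps(t),\qquad
\|f^k_t-1\|^2_{L^2(\mu^{\otimes k})}\le k\|h_1(t)\|^2+Ck^2\eps(t)^2 .
\end{equation}

It remains to bound $h_1=f^1-1$. Under $\mu^{\otimes N}$ we have $df^N_t=f^N_t\sum_iu_i\cdot dB_i$, and all terms are square integrable. Integrating out $\omega_2,\dots,\omega_N$ gives $dh_1=\beta_t\cdot dB$, where
\[
\beta_t(\omega)=\int\bar A(t,\omega,\omega')f^2_t(\omega,\omega')\,\mu(d\omega')
=\int A(t,\omega,\omega')\big(h_1(t,\omega')+h_2(t,\omega,\omega')\big)\mu(d\omega').
\]
The second equality holds because $\bar A$, $h_1$ and $h_2$ all have zero mean in $\omega'$. By It\^o's isometry,
\[
\frac d{dt}\|h_1\|^2\le(\|h_1\|+\|h_2\|)^2\le\frac54\|h_1\|^2+C\,\frac{e^{4t/\pi}}{N^2},\qquad h_1(0)=0.
\]
Since $5/4<4/\pi$, we conclude that $\|h_1(\tau)\|\le C\eps(\tau)$. Insert this into \eqref{eq:h2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
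By \eqref{eq:dpi}, it suffices to treat a driving model. We use \eqref{eq:Ql}, Proposition \ref{prop:drift} and $|u_1|\le2$ to get
\[
\KL(P^k\|\mu^{\otimes k})\le\KL(P\|Q^{(k)})=\frac k2\int_0^\tau\E|u_1|^2dt
\le Ck\int_0^\tau\frac{\eps(t)}{1+\eps(t)}\,dt .
\]
The last integral is explicit:
\begin{equation}\label{eq:int}
\int_0^\tau\frac{\eps(t)}{1+\eps(t)}\,dt=\frac\pi2\log\frac{1+\eps(\tau)}{1+1/N}.
\end{equation}
So the entropy is at most $Cz$. If $k\eps(\tau)>c_0$, then $z\ge k\log(1+c_0/k)\ge c_0/2$, and the bound $Cz^2$ follows. If $k\eps(\tau)\le c_0$, then $k\eps(\tau)\le2z$, and Proposition \ref{prop:chi} gives
\[
\KL(P^k\|\mu^{\otimes k})\le\|f^k_\tau-1\|^2_{L^2(\mu^{\otimes k})}\le Cz^2 .\qedhere
\]
\end{proof}

\subsection{The lower bound and the corollaries.}

\begin{theorem}\label{thm:lower}
Fix $m,\gamma,\kappa,\lambda,T$ with $\tau\ge1$, and fix $1\le k\le N$. Each of the classes \textup{(I)} and \textup{(II)} contains a system for which
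\[
\KL\big(F^{N:k}_{[0,T]}\,\|\,\bar F^{\otimes k}_{[0,T]}\big)\ge
\KL\big(F^{N:k}_T\,\|\,\bar F_T^{\otimes k}\big)\ge c\min\{z,z^2\}.
\]
The dimension, the coefficients and the initial law of this system may depend on all the fixed parameters.
\end{theorem}

We first prove the bound for a driving model. Take $E=\R$, $n=1$ and $\mu_0=\mathcal N(0,\pi/2)$. Let $Y(t,\omega)$ solve $dY=-\pi^{-1}Y\,dt+d\theta$ with $Y(0)=\zeta$. For a time $t_*\ge0$, define
\begin{equation}\label{eq:model}
A(t,\omega,\omega')=\sgn Y(t\wedge t_*,\omega').
\end{equation}
This is \eqref{eq:sign}, with the signs frozen after time $t_*$. By symmetry $A(t,\omega,\Wm)=0$, so $\mu=\Wm$.

\begin{proposition}\label{prop:lower}
Let $N\ge2$ and $\tau\ge1$. There is a choice of $t_*$ in \eqref{eq:model} with the following property. For each $k\le N$, some function $\Theta$ of $\omega_1,\dots,\omega_k$ is standard Gaussian under $\mu^{\otimes k}$ and satisfies $\E\,\Theta^2\ge1+cz$.
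\end{proposition}

\begin{proof}
For a deterministic weight $w>0$ to be chosen, put
\[
v=\int_0^\tau w^2dt,\qquad \Theta=\frac1{\sqrt{kv}}\sum_{i\le k}\int_0^\tau w\,d\theta_i,\qquad
\Theta_0=\frac1{\sqrt{kv}}\sum_{i\le k}\int_0^\tau w\,dW_i .
\]
Then $\Theta$ is standard Gaussian under $\mu^{\otimes k}$, and $\Theta_0$ is standard Gaussian under $P$. Let $N_0\ge10^{10}$ and $\tau_0\ge2$ be universal constants, fixed below.

\smallskip
\textbf{Case 1}: $N\ge N_0$ and $\tau\ge\tau_0$.
Define $t_*$ by $e^{t_*/\pi}=10^{-5}\sqrt N$, and put
\[
w(t)=\frac{e^{(t\wedge t_*)/\pi}}{\sqrt N}\in\big[N^{-1/2},10^{-5}\big],\qquad
M_t=\frac1N\sum_{j=1}^N\sgn Y_j(t\wedge t_*).
\]
Note that $\frac1N\sum_iu_i=M$ and $|u_i-M|\le2/N$.

Let $P^\sharp$ be the law of the same $N$-particle dynamics with every initial value shifted by $x_0=40/\sqrt N$. The density $dP^\sharp/dP$ depends only on the initial data, and a Gaussian computation gives
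\begin{equation}\label{eq:shift}
\|dP^\sharp/dP\|_2=e^{Nx_0^2/\pi}=e^{1600/\pi}=:1/c_1 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\E^\sharp M_t\ge w(t),\qquad 0\le t\le\tau .
\end{equation}
Both sides are constant after $t_*$, so we may assume $t\le t_*$.

Under $P^\sharp$, let $\bar Y_i$ solve $d\bar Y_i=-\pi^{-1}\bar Y_i\,dt+dW_i$ with $\bar Y_i(0)=\zeta_i-x_0$. At each time these variables are i.i.d.\ with law $\mathcal N(0,\pi/2)$. Put $\xi_i=Y_i-\bar Y_i$ and $\xi=\frac1N\sum_i\xi_i$. Since $\dot\xi_i=-\xi_i/\pi+u_i$, we have
\[
\dot\xi=-\xi/\pi+M,\qquad \xi(0)=x_0,\qquad |\xi_i-\xi|\le2\pi/N .
\]
Define
\[
\Psi(x):=\E^\sharp\sgn(\bar Y_1(t)+x)=\frac2\pi\int_0^xe^{-y^2/\pi}dy .
\]
This function is $\frac2\pi$-Lipschitz and satisfies $|\Psi(x)-2x/\pi|\le x^2$.

Let $D_t$ be the Kolmogorov distance between the empirical law of the $\bar Y_i(t)$ and $\mathcal N(0,\pi/2)$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that $P^\sharp(D_t>s)\le2e^{-2Ns^2}$, so $\E^\sharp D_t^2\le1/N$. Because $\sgn$ is monotone, $R_t:=M_t-\Psi(\xi(t))$ satisfies $|R_t|\le2D_t+4/N$. Hence
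\[
\|R_t\|_{L^2(P^\sharp)}\le6/\sqrt N .
\]
Next, $\frac d{dt}|\xi|\le|\xi|/\pi+|R|$ almost everywhere. This gives $\|\xi(t)\|_{L^2(P^\sharp)}\le(40+6\pi)w(t)\le59\,w(t)$, and therefore
\begin{equation}\label{eq:M}
\E^\sharp M_t\ge\frac2\pi\E^\sharp\xi(t)-59^2w(t)^2-\frac6{\sqrt N}.
\end{equation}
Insert \eqref{eq:M} into the equation for $\E^\sharp\xi$ and integrate. Since $w\le10^{-5}$,
\[
\E^\sharp\xi(t)\ge(40-6\pi)w(t)-59^2\pi\,w(t)^2\ge20\,w(t).
\]
Using \eqref{eq:M} once more gives $\E^\sharp M_t\ge(40/\pi-1-6)\,w(t)$, which proves \eqref{eq:claim}.

We return to $P$. Put $U=\int_0^\tau wM\,dt$ and $s=\|U\|_2$. By \eqref{eq:claim}, $\E^\sharp U\ge v$. The Cauchy--Schwarz inequality and \eqref{eq:shift} then give $s\ge c_1v$. Moreover,
\[
\Theta=\Theta_0+\sqrt{k/v}\,(U+U'),\qquad |U'|\le\frac2N\int_0^\tau w\,dt\le\frac{2v}{\sqrt N}\le\frac{2s}{c_1\sqrt N}.
\]
Choose $N_0\ge16/c_1^2$, so that $|U'|\le s/2$. The variable $U$ is symmetric in the particles, so $\E[U\int w\,dW_i]$ does not depend on $i$. Averaging over all $i\le N$ gives $|\E[\Theta_0U]|\le s\sqrt{k/N}$. Hence
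\[
\E\,\Theta^2-1\ge\frac{ks^2}{4v}-\frac{2ks}{\sqrt{Nv}}-\frac{4\sqrt k\,s}{c_1\sqrt{Nv}}
\ge ks\Big(\frac{c_1}4-\frac{2+4/c_1}{\sqrt{Nv}}\Big).
\]
Since $Nv\ge\tau\ge\tau_0$, the right side is at least $c_1^2kv/8$ once $\tau_0$ is large enough.

Finally, $w^2=\min\{\eps,10^{-10}\}\ge10^{-10}\eps/(1+\eps)$. Also $1+\eps(\tau)\ge1+3/N\ge(1+1/N)^2$, because $\tau\ge2$. So \eqref{eq:int} gives $kv\ge cz$.

\smallskip
\textbf{Case 2}: $N<N_0$ or $1\le\tau<\tau_0$.
Take $t_*=0$ and $w=1$. Then $\Theta=\Theta_0+\sqrt{\tau/k}\sum_{i\le k}u_i$. The sum is a linear combination of the $N$ independent signs $\sgn\zeta_j$, with coefficients adding up to $k$. It is independent of $\Theta_0$, and its variance is at least $k^2/N$. Thus $\E\,\Theta^2\ge1+k\tau/N$.

If $1\le\tau<\tau_0$, then $z\le e^{2\tau_0/\pi}k\tau/N$. If $N<N_0$, then $z\le2k\tau\le2N_0k\tau/N$. In both cases $k\tau/N\ge cz$.
\end{proof}

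\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Proposition \ref{prop:lower} and Lemma \ref{lem:dv}, the model \eqref{eq:model} satisfies $\KL(P^k\|\mu^{\otimes k})\ge c\min\{z,z^2\}$. Theorem \ref{thm:real} below transfers this bound, with $c/2$ in place of $c$, to the time marginals of a system in either class.
\end{proof}

\begin{remark}
Let $N\ge N_0$ and $\tau_0\le\tau\le\frac\pi2\log N-5\pi\log10$. Then the signs are never frozen. In this range the single scalar Markov system \eqref{eq:sign} attains the path space bound, up to a universal factor, for all $k$, $N$ and $\tau$ at once.
\end{remark}

\begin{corollary}[total variation]\label{cor:tv}
Fix $m,\gamma,\kappa,\lambda,T$ with $\tau\ge1$, and fix $1\le k\le N$. Then
\[
c\min\{1,z\}\le\sup TV\big(F^{N:k}_T,\bar F_T^{\otimes k}\big)
=\sup TV\big(F^{N:k}_{[0,T]},\bar F_{[0,T]}^{\otimes k}\big)\le C\min\{1,z\}.
\]
The suprema may be taken over class \textup{(I)}, over class \textup{(II)}, or over all systems satisfying Assumption \ref{ass}.
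\end{corollary}

\begin{proof}
By \eqref{eq:dpi} and Theorem \ref{thm:real}, all these suprema equal the supremum $\mathcal V(k,\tau)$ of $TV(P^k,\mu^{\otimes k})$ over driving models. The upper bound follows from Theorem \ref{thm:upper} and Pinsker's inequality.

Suppose first that $k\eps(\tau)\le c_0$. In the model of Proposition \ref{prop:lower}, H\"older's inequality gives
\[
cz\le\int(f^k_\tau-1)\Theta^2d\mu^{\otimes k}\le C\|f^k_\tau-1\|_{L^{3/2}}
\le C\|f^k_\tau-1\|_{L^1}^{1/3}\,\|f^k_\tau-1\|_{L^2}^{2/3},
\]
where the norms refer to $\mu^{\otimes k}$. The last norm is at most $Cz$ by Proposition \ref{prop:chi}. Hence $\mathcal V(k,\tau)\ge cz$.

Now suppose that $k\eps(\tau)>c_0$. The function $\mathcal V$ is nondecreasing in $k$. It is nondecreasing in $\tau$ as well, since a kernel can be extended by zero. If $\eps(1)\le c_0$, we decrease $\tau$ (not below $1$), and then $k$ if necessary, until $k\eps(\tau)\in[c_0/2,c_0]$. The first case then gives $\mathcal V\ge c$. Only finitely many $N$ have $\eps(1)>c_0$, and for each of them $\mathcal V(1,1)>0$ by Proposition \ref{prop:lower}.
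\end{proof}

Since $z\to0$ if and only if $k\eps(\tau)\to0$, we obtain the exact time window.

\begin{corollary}[the time window]\label{cor:window}
Let $1\le k_N\le N$ and $\tau_N\ge1$. The suprema in Corollary \ref{cor:tv} tend to zero as $N\to\infty$ if and only if
\[
\tau_N-\frac\pi2\log\frac N{k_N}\longrightarrow-\infty .
\]
The same is true for the suprema of the relative entropy.
\end{corollary}

\subsection{Some auxiliary lemmas.}\label{sec:aux}

The first lemma is the source of the constant $2/\pi$. The comparison behind it is not new. It is a form of Hajek's mean comparison \cite{Haj}, and a continuous-time analogue of the composition rule for Gaussian differential privacy \cite{DRS}. We include a proof in Appendix \ref{app}.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $M$ be a continuous martingale on any probability space, with $M_0=0$ and $\langle M\rangle_t\le v$ for a constant $v$. Then
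\[
\E|\cE(M)_t-1|\le\sqrt{2v/\pi}.
\]
If $p\ge2$ and $pv\le1$, then also $\|\cE(M)_t-1\|_p\le C\sqrt{pv}$.
\end{lemma}

The second lemma is a dimension-free form of Azuma's inequality.

\begin{lemma}[{\cite[Theorem 3.5]{Pin}}]\label{lem:pinelis}
Let $S$ be a sum of $l$ martingale differences in a Euclidean space, each of norm at most $a$. Then $|S|\ge x$ has probability at most $2\exp(-x^2/(2la^2))$ for every $x\ge0$. Consequently,
\[
\E\exp\Big(\frac{|S|^2}{4la^2}\Big)\le3,\qquad \|S\|_p\le Ca\sqrt{pl}\quad(p\ge1).
\]
\end{lemma}

The third is the Donsker--Varadhan formula, together with one consequence.

\begin{lemma}\label{lem:dv}
For probability measures $\nu$ and $\nu'$,
\[
\KL(\nu\|\nu')=\sup_F\big\{\E_\nu F-\log\E_{\nu'}e^F\big\},
\]
where $F$ runs over bounded measurable functions. The inequality $\E_\nu F\le\KL(\nu\|\nu')+\log\E_{\nu'}e^F$ holds for all measurable $F\ge0$. In particular, if $\Theta$ is standard Gaussian under $\nu'$ and $\E_\nu\Theta^2\ge1+x$ with $x\ge0$, then
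\[
\KL(\nu\|\nu')\ge\tfrac12\big(x-\log(1+x)\big)\ge c\min\{x,x^2\}.
\]
\end{lemma}

The last assertion is the choice $F=x\Theta^2/(2+2x)$. The final lemma is used in the next section and is proved in Appendix \ref{app}.

\begin{lemma}[stability]\label{lem:stab}
Let $A$ and $\tilde A$ be kernels of driving models on the same space $(\Omega,\Wm)$, with laws $(P,\mu)$ and $(\tilde P,\tilde\mu)$. Let $\eta$ be the norm of $A-\tilde A$ in $L^2(dt\otimes\Wm\otimes\Wm)$. Then
\[
TV(P,\tilde P)+TV(\mu,\tilde\mu)\le C_{N,\tau}\sqrt\eta,
\]
where $C_{N,\tau}$ depends only on $N$ and $\tau$.
\end{lemma}

\section{The construction of the particle systems}\label{sec:real}

We first complete the proof of Theorem \ref{thm:lower}. We then give an example which belongs to both classes at once.

\subsection{From driving models to convolution kernels.}

\begin{theorem}\label{thm:real}
Fix $m,\gamma,\kappa,\lambda,T$ and $1\le k\le N$. For every driving model on $[0,\tau]$ and every $\epsilon>0$, each of the classes \textup{(I)} and \textup{(II)} contains a system, in some dimension, such that
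\[
\KL\big(F^{N:k}_T\,\|\,\bar F_T^{\otimes k}\big)\ge\KL(P^k\|\mu^{\otimes k})-\epsilon .
\]
The same statement holds for $TV$.
\end{theorem}

By a Borel isomorphism we may assume that $E=\R$. The position of a particle will be
\[
X=(x,\mathbf y^1,\dots,\mathbf y^L),
\]
where $x\in\R^n$ and each block $\mathbf y^\beta$ has a distinguished real coordinate $p^\beta$. The initial datum consists of $\zeta\sim\mu_0$ and an independent label $\alpha$, uniform on $\{1,\dots,L\}$. Given a large number $G$, we start from $x=\zeta e_1$ and $p^\alpha=G$, with all other position coordinates equal to zero.

The matrix $\sigma$ will be diagonal, and equal to the identity on $x$. We write $\theta$ for the part of the noise that drives $x$, and $\omega=(\zeta,\theta)$. The next lemma says that a particle can record $\omega$ in the block with its own label, while its other blocks stay comparatively small.

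\begin{lemma}\label{lem:record}
For each of the two classes, there are Borel non-anticipative maps $S_J:(0,\tau]\times\Omega\to\R^{d_J}$, $J\ge1$, with the following properties.
\begin{itemize}
\item[(i)] $S_J$ consists of the first $d_J$ coordinates of $S_{J+1}$. The sequence $(S_J(t,\omega))_{J\ge1}$ determines $t$, $\zeta$ and $\theta|_{[0,t]}$.
\item[(ii)] For all $J,L,G$, there are coefficients $b,\sigma$ of the class, an initial velocity, and an even Borel map $\Pi_G$ from a block to $\R^{d_J}$, such that the following holds. Take two independent particles $X,X'$ with $K=0$ and with labels $\alpha\ne\alpha'$. Fix $t\in(0,\tau]$. Then $p^\beta(t)$ does not depend on $G$ for $\beta\ne\alpha$. As $G\to\infty$, in probability,
\[
p^\alpha(t)\to+\infty,\qquad
\Pi_G\big(\mathbf y^\alpha(t)\big)\to S_J(t,\omega),\qquad
\Pi_G\big(\mathbf y^\alpha(t)-\mathbf y'^{\alpha}(t)\big)\to S_J(t,\omega).
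\]
\end{itemize}
\end{lemma}

\begin{proof}
All blocks obey the same equations, so we omit the block index. Each occurrence of ``noise'' stands for a new independent white noise.

\smallskip
\textbf{Class (I)}. If $m>0$, we include the force $-\gamma^2X/(4m)$ in $b$ and take $V(0)=-\gamma X(0)/(2m)$. Put
\[
\mathsf L=m\partial_t^2+\gamma\partial_t+\frac{\gamma^2}{4m},\qquad q(t)=e^{-\gamma t/(2m)},\qquad g(t)=\frac{t\,q(t)}m .
\]
If $m=0$, put $\mathsf L=\gamma\partial_t$, $q=1$ and $g=1/\gamma$. In both cases a coordinate with $\mathsf Ly=h$ is given by $y=y(0)q+g*h$, where $*$ is convolution in time.

A block is $\mathbf y=(p,y_0,y_1,\dots,y_J)\in\R\times\R\times(\R^n)^J$. The equations are
\begin{gather*}
\mathsf Lx=\dot\theta,\qquad \mathsf Lp=\text{noise},\qquad \mathsf Ly_0=p+\text{noise},\\
\mathsf Ly_1=\operatorname{Proj}_{\sqrt G|p|}(Gx)+\text{noise},\qquad
\mathsf Ly_j=y_{j-1}+\text{noise}\quad(2\le j\le J).
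\end{gather*}
Here $\operatorname{Proj}_\rho$ is the nearest-point projection onto the centered ball of radius $\rho$. It is jointly Lipschitz in $\rho$ and its argument, so $b$ is Lipschitz.

Fix a realization of the noises. In the block $\alpha$ we have $p=Gq+O(1)$ on $[0,\tau]$. For large $G$ the projection therefore leaves $Gx$ unchanged, and
\[
\mathbf y^\alpha(t)/G\longrightarrow S_J(t,\omega):=\big(q,\ g*q,\ g*x,\ g^{*2}*x,\ \dots,\ g^{*J}*x\big)(t).
\]
In every other block $p=O(1)$, so $\mathbf y=O(\sqrt G)$. Thus (ii) holds with $\Pi_G(\mathbf y)=\sgn(p)\,\mathbf y/G$.

To prove (i), note that $(g*q)/q$ equals $t^2/(2m)$ if $m>0$, and $t/\gamma$ if $m=0$. So $t$ is determined. The function $g^{*j}(s)$ is a nonzero multiple of $s^{2j-1}q(s)$ if $m>0$, and of $s^{j-1}$ if $m=0$. By the Weierstrass theorem, these functions span a dense subspace of $L^2(0,t)$. Hence $x|_{[0,t]}$ is determined, and it determines $\zeta$ and $\theta|_{[0,t]}$.

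\smallskip
\textbf{Class (II)}. Take $b=0$, $V(0)=0$ and $\mathsf L=m\partial_t^2+\gamma\partial_t$. The Green function $g$ of $\mathsf L$ is bounded and positive on $(0,\tau]$. Let $(a_j)$ be a dense sequence in $\R^{1+n}$, and put
\[
\phi_j(t,x)=\big(1-|(t,x)-a_j|\big)_+,\qquad \chi(s)=\min\{1,(3s-1)_+\}.
\]
A block is $\mathbf y=(p,y_1,\dots,y_J)\in\R^{1+J}$. The equations are
\[
\mathsf Lx=\dot\theta,\qquad \mathsf Lp=\text{noise},\qquad
\mathsf Ly_j=\exp\big(G\,\chi(p/G)\,\phi_j(t,x)\big)\cdot\text{noise}.
\]
The matrix $\sigma$ is Lipschitz and diagonal, with entries in $[1,e^G]$.

We have $p=p(0)+O(1)$. For $G$ large, depending on the realization, $\chi(p/G)$ is therefore identically $1$ in the block $\alpha$ and identically $0$ in the others. Given the paths of $x$ and $p$, the variable $y_j(t)$ is a centered Gaussian with variance
\[
\int_0^tg(t-s)^2\exp\big(2G\,\chi(p(s)/G)\,\phi_j(s,x(s))\big)\,ds .
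\]
In the blocks other than $\alpha$, it is thus bounded in probability. In the block $\alpha$, Laplace's principle gives
\[
G^{-1}\log\big(1+|y_j(t)|\big)\longrightarrow\max_{s\le t}\phi_j(s,x(s))\qquad\text{in probability}.
\]
Adding to $y_j(t)$ a variable that is bounded in probability does not change this limit. So (ii) holds with
\[
\Pi_G(\mathbf y)=\big(G^{-1}\log(1+|y_j|)\big)_{j\le J},\qquad
S_J(t,\omega)=\big(\max_{s\le t}\phi_j(s,x(s))\big)_{j\le J}.
\]
These maxima give the distances, truncated at $1$, from the points $a_j$ to the graph of $x|_{[0,t]}$. They determine that compact graph, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
An injective Borel map between standard Borel spaces is a Borel isomorphism onto its image \cite[Corollary 15.2]{Kec}. By Lemma \ref{lem:record}(i), every Borel function of $(t,\zeta,\theta|_{[0,t]})$ with $t>0$ is therefore a measurable function of $(S_J(t,\omega))_{J\ge1}$. We use this twice, each time with martingale convergence and the density of continuous functions.

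First, $\KL(P^k\|\mu^{\otimes k})$ is finite. By Lemma \ref{lem:dv}, there are $J_0$ and a bounded continuous $\psi$ such that $F=\psi(S_{J_0}(\tau,\omega_1),\dots,S_{J_0}(\tau,\omega_k))$ satisfies
\begin{equation}\label{eq:test}
\E_{P^k}F-\log\E_{\mu^{\otimes k}}e^F\ge\KL(P^k\|\mu^{\otimes k})-\epsilon/2 .
\end{equation}
Second, for any $\eta>0$ there are $J\ge J_0$ and a continuous $\R^n$-valued function $\varphi$, with $|\varphi|\le1$, such that
\[
\big\|A(t,\omega,\omega')-\varphi\big(S_J(t,\omega),S_J(t,\omega')\big)\big\|_{L^2(dt\otimes\Wm\otimes\Wm)}\le\eta .
\]

Take the coefficients of Lemma \ref{lem:record}(ii). For a point $X=(x,\mathbf y^1,\dots,\mathbf y^L)$, let $\alpha_+$ be the first index at which $p^\beta$ is largest, and $\alpha_-$ the first at which it is smallest. Define the Borel kernel
\[
K(X)=\Big(\varphi\big(\Pi_G(\mathbf y^{\alpha_+}),\Pi_G(\mathbf y^{\alpha_-})\big),\,0,\dots,0\Big),\qquad |K|\le1 .
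\]
Let $\hat A$ be the driving kernel \eqref{eq:A} of this system. We regard it as defined on the enlarged space which carries $\omega$, the label and the extra noises. This space and its reference measure do not depend on $G$. Since $K$ acts only on $x$, we have $\hat A=K(X-X')$.

Suppose that the two labels $\alpha,\alpha'$ differ. By Lemma \ref{lem:record}(ii), the point $X(t)-X'(t)$ has $\alpha_+=\alpha$ and $\alpha_-=\alpha'$ with probability tending to one. Since $\Pi_G$ is even, $\hat A$ converges in probability to $(\varphi(S_J(t,\omega),S_J(t,\omega')),0)$. The labels coincide with probability $1/L$. By dominated convergence,
\begin{equation}\label{eq:close}
\limsup_{G\to\infty}\big\|\hat A-(A,0)\big\|_{L^2}\le\eta+2\sqrt{\tau/L}.
\end{equation}
The driving model with kernel $(A,0)$ is the given one, together with independent labels and noises.

Let $\hat F$ be obtained from $F$ by replacing each $S_{J_0}(\tau,\omega_i)$ with the first $d_{J_0}$ coordinates of $\Pi_G(\mathbf y^{\alpha_+})$, evaluated at the point $X_i(\tau)$. Then $\hat F$ is a function of $X_1(\tau),\dots,X_k(\tau)$, bounded by $\|\psi\|_\infty$. As $G\to\infty$, it converges to $F$ in probability under the reference measure. The same holds under the two laws of the model $(A,0)$, since they are absolutely continuous and do not depend on $G$.

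Now choose $\eta$ small, then $L$ large, and then $G$ large. By \eqref{eq:close} and Lemma \ref{lem:stab}, the quantity
\[
\E_{F^{N:k}_T}\hat F-\log\E_{\bar F_T^{\otimes k}}e^{\hat F}
\]
is within $\epsilon/2$ of the left side of \eqref{eq:test}. Lemma \ref{lem:dv} gives the assertion for $\KL$. For $TV$, repeat the argument with $0\le\psi\le1$ and the formula $TV(\nu,\nu')=\sup_{0\le F\le1}(\E_\nu F-\E_{\nu'}F)$.
\end{proof}

\subsection{An example with constant noise and no external force.}

The construction above needs one of the two freedoms in Assumption \ref{ass}. Without either, we can still get within a factor $\pi/2$ of the exponent in Theorem \ref{thm:upper}. The example is one-dimensional and does not depend on $N$ or $T$. Its mechanism is the instability of the uniform state, familiar from the Kuramoto model \cite{SM}.

\begin{proposition}\label{prop:free}
Let $d=1$, $b=0$, $\sigma=\gamma=1$ and $K(x)=-\sgn\sin(2x/\pi)$. Let $\bar F_0$ be the product of the uniform law on $[0,\pi^2]$ and $\mathcal N(0,\frac1{2m})$. For every $a<4/\pi^2$ and every sufficiently small $m>0$, there is $c_m>0$ such that
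\[
\liminf_{N\to\infty}\KL\big(F^N_T\,\|\,\bar F_T^{\otimes N}\big)\ge c_me^{aT}-\log3\qquad\text{for all }T>0 .
\]
\end{proposition}

\begin{proof}
Put $\ell=2/\pi$. The kernel has period $\pi^2$ and mean zero. The motion without interaction preserves the law of $(x\bmod\pi^2,v)$. It therefore solves \eqref{eq:mckean}, with $K*\bar\rho_t=0$. Let $\mathcal L$ be its generator, and put $g(t)=1-e^{-t/m}$. For $r>0$, define
\[
\phi(x,v)=\int_0^\infty\exp\Big(-rt+\ii\ell\big(x+mv\,g(t)\big)-\frac{\ell^2}2\int_0^tg(s)^2ds\Big)dt .
\]
This is the resolvent of $\mathcal L$ applied to $e^{\ii\ell x}$, so $\mathcal L\phi=r\phi-e^{\ii\ell x}$. The function $\phi$ and its derivatives are bounded, and $\phi$ has zero mean under $\bar F_t$.

The average of $e^{\ii\ell x}K(x-x')$ over a period in $x$ is $-\ii\ell e^{\ii\ell x'}$. Also, $\frac m2g(t)^2+\int_0^tg^2ds=t-mg(t)$. These two identities give
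\begin{gather*}
\int\frac1m\partial_v\phi(x,v)K(x-x')\,\bar F_t(dx\,dv)=H_m(r)\,e^{\ii\ell x'},\\
H_m(r):=\ell^2\int_0^\infty g(s)\exp\Big(-rs-\frac{\ell^2}2\big(s-mg(s)\big)\Big)ds .
\end{gather*}
The function $H_m$ is continuous and decreasing, and it tends to $\ell^2/(r+\ell^2/2)$ as $m\to0$. So for small $m$ the equation $H_m(r)=1$ has a positive root, and this root tends to $\ell^2/2=2/\pi^2$. Fix $m$ so small that the root satisfies $2r>a$. With this $r$, the bounded function
\[
h(Z,Z'):=\frac1m\partial_v\phi(Z)K(x-x')-e^{\ii\ell x'}
\]
has zero $\bar F_t$-mean in each variable.

Put $\Sigma_t=N^{-1/2}\sum_i\phi(Z_i(t))$. For the particle system, It\^o's formula gives
\[
d\Sigma_t=r\Sigma_t\,dt+U_t\,dt+dM_t,\qquad
U_t=\frac1{\sqrt N(N-1)}\sum_{i\ne j}h(Z_i(t),Z_j(t)),
\]
where $dM_t=(m\sqrt N)^{-1}\sum_i\partial_v\phi(Z_i)\,dW_i$. Under $\bar F^{\otimes N}_{[0,T]}$ we have $\E|U_t|^2=O(1/N)$, so $\int_0^T|U_t|\,dt\to0$ in probability.

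The same convergence holds under $F^N_{[0,T]}$. Indeed, the relative entropy is bounded in $N$ by Theorem \ref{thm:upper}, and Lemma \ref{lem:dv} gives $\nu(E)\log(1/\nu'(E))\le\KL(\nu\|\nu')+\log2$ for every event $E$. Therefore
\[
e^{-rT}\Sigma_T-\Big(\Sigma_0+\int_0^Te^{-rt}dM_t\Big)\longrightarrow0\qquad\text{in probability}.
\]
The term in parentheses has fourth moments bounded in $N$. Its second moment is at least $s_0:=\int|\phi|^2d\bar F_0>0$. Hence $\liminf_N\E|\Sigma_T|^2\ge s_0e^{2rT}$ for the particle system.

Under $\bar F_T^{\otimes N}$, Lemma \ref{lem:pinelis} gives $\E\exp(|\Sigma_T|^2/(4\|\phi\|_\infty^2))\le3$. Lemma \ref{lem:dv} now proves the assertion, with $c_m=s_0/(4\|\phi\|_\infty^2)$.
\end{proof}

Consider the infimum of all $a$ for which $\KL(F^N_{[0,T]}\|\bar F^{\otimes N}_{[0,T]})\le C_ae^{a\tau}$ holds for all systems with $b=0$ and constant $\sigma$, uniformly in $N,T,m,\gamma$ and $d$. Theorem \ref{thm:upper} and Proposition \ref{prop:free} place it in $[4/\pi^2,2/\pi]$. We do not know its exact value.

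\section{More discussions}\label{sec:dis}

We close with the two points raised in the last section of \cite{LWW}.

\subsection{Discussion on the reversed relative entropy.}

As observed in \cite{LWW}, the reversed relative entropy grows at most linearly in time. In our notation, independence under $\mu^{\otimes N}$ gives
\[
\KL\big(\bar F^{\otimes N}_{[0,T]}\,\|\,F^N_{[0,T]}\big)\le\frac N2\int_0^\tau\E_{\mu^{\otimes N}}|u_1|^2dt\le\frac{N\tau}{2(N-1)}\le\tau .
\]
One might hope that this yields chaos on a window much longer than $\log N$. Our lower bounds rule that out. At $\tau=\frac\pi2\log N$, every system satisfying Assumption \ref{ass} has reversed entropy $O(\log N)$. At the same time, there are systems whose forward entropy is at least $cN$. There are also systems whose one-particle law at time $T$ is at total variation distance at least $c$ from $\bar F_T$.

\subsection{Discussion on the mass-independence.}

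The data processing step forgets the map from driving processes to trajectories, and this is why the bounds of \cite{LWW} do not involve the mass. It is natural to ask whether inertia or friction could give a better estimate, which the method fails to see. Theorem \ref{thm:real} and \eqref{eq:dpi} show that they cannot, as long as the estimate is to hold in all dimensions throughout class (I) or class (II). Indeed, for every $m$ and $\gamma$, and in either class,
\[
\sup\KL\big(F^{N:k}_T\|\bar F_T^{\otimes k}\big)
=\sup\KL\big(F^{N:k}_{[0,T]}\|\bar F^{\otimes k}_{[0,T]}\big)
=\sup_{\text{driving models}}\KL(P^k\|\mu^{\otimes k}).
\]
The right side depends only on $k$, $N$ and $\tau$. We have not determined the worst case for convolution kernels in a fixed dimension, where it may depend on the mass.

\appendix
\section{Proofs of Lemma \ref{lem:gauss} and Lemma \ref{lem:stab}}\label{app}

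\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Enlarge the probability space by an independent standard Gaussian variable $\xi$. Put $M'=M_t+\sqrt{v-\langle M\rangle_t}\,\xi$. For every real $s$,
\[
\E\big[e^{sM'-s^2v/2}\mid M_t,\langle M\rangle_t\big]=\cE(sM)_t .
\]
The right side has mean one, by Novikov's criterion. Hence $M'\sim\mathcal N(0,v)$. Taking $s=1$ and applying Jensen's inequality, we get
\[
\|\cE(M)_t-1\|_p\le\|e^{\sqrt v\,\xi-v/2}-1\|_p,\qquad p\ge1 .
\]
For $p=1$, the right side is the $L^1$ distance between the densities of $\mathcal N(\sqrt v,1)$ and $\mathcal N(0,1)$. It equals $2\,\mathbb P(|\xi|\le\sqrt v/2)$, which is at most $\sqrt{2v/\pi}$.

For $p\ge2$ and $pv\le1$, put $Y=\sqrt v\,\xi-v/2$ and use $|e^Y-1|\le|Y|(1+e^Y)$. We have $\|Y\|_{2p}\le C\sqrt{pv}$ and $\|e^Y\|_{2p}=e^{(2p-1)v/2}\le e$. H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
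Put $\Gamma(\omega,\omega')=\int_0^\tau|A-\tilde A|^2(t,\omega,\omega')\,dt$. Since $\Gamma\le4\tau$, its norm in $L^2(\Wm\otimes\Wm)$ is at most $2\sqrt\tau\,\eta$. All drifts in \eqref{eq:driving} have norm at most one. So the densities of $P$ and $\mu^{\otimes N}$ with respect to $\Wm^{\otimes N}$ have $L^2$ norm at most $e^{N\tau/2}$. By the Cauchy--Schwarz inequality,
\[
\E_P\Gamma(\omega_1,\omega_2)+\int\Gamma\,d\mu^{\otimes2}\le4\sqrt\tau\,e^{N\tau/2}\eta .
\]
By \eqref{eq:pinsker}, Jensen's inequality and exchangeability,
\[
|P-\tilde P|_\tau^2\le N\,\E_P\Gamma(\omega_1,\omega_2),\qquad
|\mu-\tilde\mu|_t^2\le2\int\Gamma\,d\mu^{\otimes2}+2\int_0^t|\mu-\tilde\mu|_s^2\,ds .
\]
Gr\"onwall's inequality gives the result.
\end{proof}

\end{document}
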